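# LIMIT LAWS FOR DIRECTIONAL STEPS IN SCALE-INVARIANT SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effective step of SGD on a scale-invariant loss depends on the schedule and on the growth of the parameter norm. Its long-run behavior has been classified for deterministic power-law forcing and gradients of finite variance. We extend the classification to irregular and feedback schedules and to gradients of infinite variance. A single series decides, without any moment assumption, whether the schedule or the noise sets the step. In the second case, the step divided by an explicit reference sequence has a limit law that depends only on the tail index $\alpha\in(0,2]$ of the gradients. We compute this law and the almost-sure frequency of large turns. For independent, identically distributed gradient norms the classification is complete: no other limit laws occur, and an almost-sure equivalent exists exactly when the variance is finite. For the learning rate $c/t$, constant decay $\lambda$, and power tails with $1<\alpha<2$, almost-sure stationarity on a Morse objective holds if and only if $c\lambda<(1-1/\alpha)/2$.

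## 1 INTRODUCTION

When a loss ignores the length of a parameter vector, training can make progress only by turning that vector. The length still matters, because a longer vector turns less under the same update. Every stochastic gradient lengthens the vector and weight decay shortens it, so the step taken by the direction is itself a random process.

This process obeys an exact recurrence (Amin et al., 2026). Write $\eta_t$ for the learning rate, $\lambda_t$ for the decay, $\Phi_t$ for the directional step, and $U_t$ for the gradient energy, that is, the squared norm of the scale-free gradient. Then

$$\Phi_{t+1}=\frac{B_t\Phi_t}{1+\Phi_t^2U_t},\qquad B_t=\frac{\eta_{t+1}}{\eta_t(1-\eta_t\lambda_t)(1-\eta_{t+1}\lambda_{t+1})},\qquad Q_t=\prod_{j<t}B_j. \tag{1}$$

Anonymous (2026, Theorem 3) calls $B_t$ the *forcing* and classifies the steps when it is deterministic with $Q_t\sim Kt^{-\beta}$. For $\beta>1/2$ and bounded conditional mean energy, $\Phi_t\sim Ct^{-\beta}$. For $\beta\le1/2$, the step has order $t^{-1/2}$, with a logarithmic correction at $\beta=1/2$. This second case requires the conditional mean energy to converge to a positive constant and a higher moment to be bounded. Stationarity is obtained for $1/2<\beta\le1$.

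These hypotheses exclude two natural situations. With constant decay, a learning rate $t^{-\gamma}$ with $\gamma<1$ makes $Q_t$ grow faster than any power. With infinite variance, one gradient can change the norm by a constant factor at arbitrarily late times, so energies can no longer be replaced by their mean. We treat both by comparing $\Phi_t$ with the solution of an averaged recurrence. We prove the following.

- **An exact boundary between regimes.** For every forcing and every noise, one series determines whether $\Phi_t$ is asymptotically proportional to $Q_t$ (Theorem 1(i)).
- **Universal limit laws.** Otherwise, for noise with a tail index, the normalized step has an explicit limit law that does not depend on the schedule. Large turns follow an explicit almost-sure counting law (Theorem 1(ii)–(iii)).
- **Necessary and sufficient noise conditions.** We identify the moment needed for an almost-sure equivalent (Theorem 1(iv), Corollary 1). For i.i.d. energies, a limit law exists only under regular variation (Theorem 2).
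- **A two-sided stationarity threshold.** Under heavy tails, the boundary between the regimes is also the boundary of almost-sure stationarity (Theorem 3).

All three parts of the earlier theorem follow as special cases.

## 2 Related work

Norm growth has long been understood as an automatic learning-rate schedule (van Laarhoven, 2017; Arora et al., 2019), and the case $B_t\equiv1$ of (1) is the WNGrad step rule (Wu et al., 2018). The balance between norm growth and weight decay has been studied under finite variance (Wan et al., 2021; Kosson et al., 2024). Recent work designs the effective schedule directly (Graldi et al., 2026; Yu et al., 2026). The closest result to ours is the classification of Anonymous (2026), from which we take the setting and the substitution $Q_t/\Phi_t$. For infinite-variance noise, Blanchet et al. (2024) prove limit theorems for SGD iterates with prescribed steps, and Jiang (2026) bounds moments of the AdaGrad-Norm step. The AdaGrad-Norm step is a function of a plain sum of energies, whereas in (1) the effect of a large energy depends on the current state.

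Our limit laws belong to the family found by Bertoin & Caballero (2002) for increasing self-similar Markov processes. Bertoin & Kortchemski (2016) obtain such processes as scaling limits of time-homogeneous integer chains started from a large state. To identify the limit we adapt the moment method and remainder variable of Bertoin & Yor (2001), using the infinitely divisible form described by Hirsch & Yor (2013). Our process need not be Markov or time-homogeneous, starts from a fixed state, and admits a converse theorem. The moment thresholds below parallel those for weighted strong laws (Bingham & Tenenbaum, 1986) and for the ratio of a maximum to a sum (O'Brien, 1980).

## 3 Directional dynamics and a reference step

**Norm and direction.** Consider $w_{t+1}=(1-\eta_t\lambda_t)w_t-\eta_t\nabla\ell_t(w_t)$ with scale-invariant sample losses and $\eta_t\lambda_t<1$. Put $u_t=w_t/\|w_t\|$, $\bar g_t=\nabla\ell_t(u_t)$, $U_t=\|\bar g_t\|^2$, and $\Phi_t=\eta_t/((1-\eta_t\lambda_t)\|w_t\|^2)$. Since $\bar g_t\perp u_t$, equation (1) holds. The direction and its turning angle $\theta_t$ satisfy

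$$u_{t+1}=\frac{u_t-\Phi_t\bar g_t}{\sqrt{1+\Phi_t^2U_t}},\qquad \tan\theta_t=\Phi_t\sqrt{U_t}. \tag{2}$$

We fix $\Phi_0>0$ and a filtration for which $(u_t,\Phi_t)$ is $\mathcal F_t$-measurable and $(\bar g_t,B_t)$ is $\mathcal F_{t+1}$-measurable. The forcing may therefore react to the gradients. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, and $\Rightarrow$ for convergence in law.

**The reference step.** The squared sine of the turn produced by a step $s>0$, and its conditional mean, are

$$S_t(s)=\frac{s^2U_t}{1+s^2U_t},\qquad G_t(s)=\mathbb E_tS_t(s). \tag{3}$$

No moment is needed to define $G_t$. For $\rho>0$,

$$\min(1,\rho^2)\,S_t(s)\le S_t(\rho s)\le\max(1,\rho^2)\,S_t(s), \tag{4}$$

and $G_t$ satisfies the same bounds. Equation (1) reads $\Phi_{t+1}=B_t\Phi_t(1-S_t(\Phi_t))$. Averaging its last factor defines the *reference step* $\varphi_t$ and the *noise clock* $\sigma_t$:

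$$\varphi_0=\Phi_0,\quad \varphi_{t+1}=B_t\varphi_t(1-G_t(\varphi_t)),\quad \delta_t=-\log(1-G_t(\varphi_t)),\quad \sigma_t=\sum_{j<t}\delta_j. \tag{5}$$

Thus $\varphi_t=\Phi_0Q_te^{-\sigma_t}$. The forcing cancels from the ratio $R_t=\Phi_t/\varphi_t$:

$$R_{t+1}=e^{\delta_t}R_t(1-X_t),\qquad X_t=S_t(\Phi_t)=\sin^2\theta_t. \tag{6}$$

Let $T(h)$ be the index $t$ with $\sigma_t\le h<\sigma_{t+1}$. It is a stopping time because $\delta_t$ is $\mathcal F_t$-measurable.

**The tail index.** We measure the noise tail by

$$e_t(s)=\frac{sG_t'(s)}{G_t(s)}=2-\frac{2\,\mathbb E_t[S_t(s)^2]}{G_t(s)}. \tag{7}$$

**Assumption A($\alpha$).** *Here $0<\alpha\le2$. There are deterministic $\bar B_t\to1$, $c_*>0$, and $\varepsilon(s)\to0$ as $s\to0$, such that almost surely, for all $t$ and $s$,*
$$B_t\le\bar B_t,\qquad G_t(1)\ge c_*,\qquad |e_t(s)-\alpha|\le\varepsilon(s).$$

The forcing need not be monotone or regularly varying. The two noise conditions hold with $\alpha=2$ if the conditional laws of $U_t$ are uniformly integrable with means bounded away from zero. They hold with $\alpha<2$ if, uniformly in time and sample point,

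$$\mathbb P_t(\|\bar g_t\|>x)\sim c_t\,x^{-\alpha}L(x)\qquad(x\to\infty), \tag{8}$$

where $L$ is slowly varying and $c_t$ lies between two positive constants (Appendix B.1). The scale $c_t$ may depend on the whole past. Throughout, $a=\alpha/2$.

## 4 How noise tails control long-run directional steps

**The limit variable.** Let $\mathcal R_\alpha$ be the positive random variable with

$$\mathbb E\,\mathcal R_\alpha^{n\alpha}=\prod_{j=0}^{n-1}\frac{\Gamma(1+a)\,\Gamma(1+j\alpha)}{\Gamma(a+j\alpha)},\qquad n\ge1. \tag{9}$$

Appendix A.3 shows that exactly one such law exists. We have $\mathcal R_2=1$. For $\alpha<2$ the factors in (9) tend to infinity, so $\mathcal R_\alpha$ is unbounded. At $\alpha=2/3$ the product telescopes, and $\mathcal R_{2/3}$ is $\Gamma(4/3)^{3/2}$ times a gamma variable of shape $1/3$.

**Theorem 1 (Step asymptotics for general forcing and noise).** *Assume (1).*

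*(i) Almost surely, the following four statements are equivalent:*
$$\sum_tG_t(Q_t)<\infty;\qquad \sigma_\infty<\infty;\qquad \sum_t\theta_t^2<\infty;\qquad \Phi_t\sim CQ_t\ \text{ for some }C\in(0,\infty).$$

*(ii) Assume A($\alpha$) and $\sigma_\infty=\infty$ almost surely. Then $R_{T(h)}\Rightarrow\mathcal R_\alpha$ as $h\to\infty$, and all positive moments converge. If $\varphi_t/Q_t$ is almost surely asymptotic to a deterministic sequence, then also $\Phi_t/\varphi_t\Rightarrow\mathcal R_\alpha$.*

*(iii) Assume A($\alpha$). Almost surely on $\{\sigma_\infty=\infty\}$, the empirical law of $(R_j)_{j<t}$ with weights $\delta_j/\sigma_t$ converges to the law of $\mathcal R_\alpha$. On the same event, for all $\epsilon>0$ and $\vartheta\in(0,\pi/2)$,*
$$\sigma_t^{-2/\alpha-\epsilon}\le\frac{\Phi_t}{\varphi_t}\le\sigma_t^{\epsilon}\ \text{ eventually},\qquad \frac{\#\{j<t:\theta_j>\vartheta\}}{\sigma_t}\longrightarrow\frac{\sin\pi a}{\pi}\cot^\alpha\vartheta. \tag{10}$$

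*(iv) Almost surely on $\{\sigma_\infty=\infty,\ \delta_t\to0\}$, the relation $\Phi_t\sim\varphi_t$ implies*
$$\sum_t\mathbb P_t(\varphi_t^2U_t>\epsilon)<\infty\quad\text{for every }\epsilon>0. \tag{11}$$
*On this event the converse holds whenever $\mathbb E_t[S_t(\varphi_t)^2]$ is summable or is $O(\delta_t\sigma_t^{-\kappa})$ for some $\kappa>0$.*

Appendix A contains the proof, and (6) explains the result. On the noise clock, $\log R_t$ rises at unit speed and is pushed down at a rate proportional to $R_t^\alpha$. For $\alpha=2$ the downward moves are small and the two effects balance at $R=1$. For $\alpha<2$ jumps of order one persist, and the balance is a probability law.

**Standard schedules.** Consider two classes of deterministic forcing, with $K>0$:

- **(P)** $Q_t\sim Kt^{-\beta}$. In this case set $\gamma=1$.
- **(E)** $\log B_t\sim Kt^{-\gamma}$ with $0<\gamma<1$.

The learning rate $\eta_t=c(t+\tau)^{-\gamma}$ with constant decay $\lambda$ gives (P) with $\beta=1-2c\lambda$ when $\gamma=1$. It gives (E) with $K=2c\lambda$ when $\gamma<1$ and $\lambda>0$. Define

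$$\omega_t=\begin{cases}(1/\alpha-\beta)/t,&\text{(P) with }\beta<1/\alpha,\\ 1/(\alpha t\log t),&\text{(P) with }\beta=1/\alpha,\\ Kt^{-\gamma},&\text{(E)}.\end{cases} \tag{12}$$

**Corollary 1 (Explicit rates).**

*(i) Take $\alpha=2$ and assume (E), or (P) with $\beta\le1/2$. Suppose that $\mu_t=\mathbb E_tU_t$ has positive lower limit almost surely. Suppose also that $\mathbb P_t(U_t>x)\le\mathbb P(\bar U>x)$ for all $t,x$, where $\mathbb E\bar U^{1/\gamma}<\infty$. Then almost surely*
$$\Phi_t\sim Q_t\Big(2\sum_{j<t}\mu_jQ_j^2\Big)^{-1/2}. \tag{13}$$
*The right side has order $\omega_t^{1/2}$, and it is asymptotic to $(\omega_t/v)^{1/2}$ if $\mu_t\to v$. For i.i.d. energies with finite mean and $\mathbb EU^{1/\gamma}=\infty$, relation (13) fails almost surely.*

*(ii) Assume (8) with $\alpha<2$ and $L\equiv1$. Under (P) with $\beta>1/\alpha$, almost surely $\Phi_t\sim Ct^{-\beta}$ with $0<C<\infty$. In the cases listed in (12), $\sigma_\infty=\infty$ and $\varphi_t\asymp\omega_t^{1/\alpha}$. If in these cases $c_t$ tends almost surely to a constant $c_\infty$, then*
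$$(v/\omega_t)^{1/\alpha}\,\Phi_t\Rightarrow\mathcal R_\alpha,\qquad v=c_\infty\frac{\pi a}{\sin\pi a}. \tag{14}$$

Since $G_t(Q_t)\le Q_t^2\,\mathbb E_tU_t$, Theorem 1(i) contains the first part of the earlier classification. Corollary 1(i) contains the second, because a bound $\mathbb E_tU_t^p\le M$ with $p>1$ gives an integrable $\bar U$ with tail $\min(1,Mx^{-p})$. The mean energy no longer has to converge.

Heavy tails change the exponents. Under (E), the familiar equilibrium step $\sqrt{2\eta_t\lambda/v}$ becomes $(2\eta_t\lambda/v)^{1/\alpha}\mathcal R_\alpha$ in law. Under (P) with $\beta<1/\alpha$, the number of turns larger than $\vartheta$ before time $t$ is almost surely asymptotic to
$$\frac{\sin(\pi\alpha/2)}{\pi}\Big(\frac1\alpha-\beta\Big)\cot^\alpha\vartheta\,\log t.$$
This count does not involve the objective, the dimension, or the noise scale $c_t$.

## 5 Which limits are possible

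Assumption A($\alpha$) might appear to be a convenience of the proof. The next theorem shows that it is necessary for i.i.d. energies, whatever normalization is used.

**Theorem 2 (Completeness of the classification).** *Assume (P) with $\beta<1/2$. Let each $U_t$ be independent of $\mathcal F_t$ and distributed as $U$, where $\mathbb P(U>0)>0$.*

*(i) There are deterministic $d_t>0$ such that $\Phi_t/d_t$ converges in law to a variable in $(0,\infty)$ if and only if one of the following holds:*

- *$\mathbb P(\sqrt U>x)$ is regularly varying with index $-\alpha$ for some $\alpha\in(0,2)$;*
- *$\mathbb E[U;U\le x]$ is slowly varying, in which case we put $\alpha=2$.*

*The limit is then a constant multiple of $\mathcal R_\alpha$.*

*(ii) There are deterministic $d_t>0$ such that $\Phi_t/d_t$ converges almost surely to a variable in $(0,\infty)$ if and only if $\mathbb EU<\infty$.*

The condition in part (i) says that the gradient norm, given a random sign, lies in the domain of attraction of a stable law. The necessity proof in Appendix C compares the decay of different moments of $\Phi_t$. High moments concentrate on one scale, which lets us recover the Laplace transform of $U$ from them.

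## 6 Stationarity on the sphere

**Theorem 3 (Stationarity).** *Let $f\in C^2(\mathbb S^{D-1})$ and $g_t=\operatorname{grad}f(u_t)$. Assume (1), (2), $\bar g_t\perp u_t$, $\mathbb E_t\|\bar g_t\|<\infty$, and $\mathbb E_t\bar g_t=g_t$.*

*(i) Almost surely, $g_t\to0$ on the event where $\sum_tQ_t=\infty$ and $\sum_t\mathbb E_t\min(Q_t^2U_t,Q_t\sqrt{U_t})<\infty$.*

*(ii) Assume A($\alpha$) with $1<\alpha<2$, and $\sum_tQ_t=\infty$. If $f$ has at most countably many critical points, then almost surely*
$$g_t\to0\quad\Longleftrightarrow\quad\sum_tG_t(Q_t)<\infty.$$

*(iii) Under the hypotheses for (13), $g_t\to0$ almost surely whenever the set of critical values of $f$ has empty interior.*

Under (P), part (i) covers $1/p<\beta\le1$ when the gradient has a bounded conditional moment of order $p\in(1,2]$. The case $p=2$ is the third part of the earlier classification. Part (iii) combines our step asymptotics with the method of Benaïm (1999), and by Sard's theorem it applies to every smooth objective.

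The tail therefore determines what happens beyond the threshold. Take $\eta_t=c/(t+\tau)$, constant $\lambda\ge0$, and a Morse objective. With noise as in Corollary 1(i), stationarity holds for every value of $c\lambda$. With power tails of index $\alpha\in(1,2)$, it has probability one for $c\lambda<(1-1/\alpha)/2$ and probability zero otherwise.

**Discussion and conclusion.** In the noise-controlled regime, the schedule determines the reference step and the tail index determines the fluctuations around it. Our limit laws do not cover vanishing gradient energy, momentum, or forcing that stays bounded away from one from above. The converse is proved for i.i.d. energies and $\beta<1/2$. We have not removed the condition on critical values from Theorem 3(iii).

## REPRODUCIBILITY STATEMENT

All results are mathematical and are proved in Appendices A–D. No experiments were run.

## A STEP ASYMPTOTICS

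We use three standard martingale facts.

- Lévy's lemma: for $\mathcal F_{t+1}$-measurable $\xi_t\in[0,1]$, the series $\sum\xi_t$ and $\sum\mathbb E_t\xi_t$ almost surely converge or diverge together.
- A martingale converges almost surely on the event where its conditional variances are summable.
- If nonnegative adapted variables satisfy $\mathbb E_tV_{t+1}\le V_t-A_t+C_t$, then on $\{\sum C_t<\infty\}$ the sequence $V_t$ converges and $\sum A_t<\infty$ (Robbins & Siegmund, 1971).

The constant $C$ may change from line to line.

### A.1 Proof of Theorem 1(i)

We have
$$\frac{\Phi_t}{Q_t}=\Phi_0\prod_{j<t}(1-S_j(\Phi_j)),\qquad \frac{\varphi_t}{Q_t}=\Phi_0\prod_{j<t}(1-G_j(\varphi_j)).$$
The first product has a positive limit exactly when $\sum\sin^2\theta_j<\infty$, that is, when $\sum\theta_j^2<\infty$. In that case $\Phi_j\asymp Q_j$, and (4) gives $\sum S_j(Q_j)<\infty$. Conversely, $\sum S_j(Q_j)<\infty$ implies $\sum S_j(\Phi_j)<\infty$, because $\Phi_j\le\Phi_0Q_j$.

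The same argument for the second product shows that $\sigma_\infty<\infty$ exactly when $\sum G_j(Q_j)<\infty$. Lévy's lemma identifies the two criteria. □

### A.2 Moment and angle estimates

The first lemma uses only a lower bound on $e_t$, which will matter in Appendix C.

**Lemma 1 (Moment bounds).** *Assume the first two conditions of A($\alpha$), and $e_t(s)\ge\nu>0$ for all $t$ and $s\le s_0$. Fix $q\ge3$ and $0<b<\nu/2$. Put $V_t=R_t^q+R_t^{-b}$ and $N_t(s)=\mathbb E_t[(1+s^2U_t)^b-1]$.*

*Then $\varphi_t$ and $\delta_t$ are bounded by deterministic sequences tending to zero. For all $t$ beyond a deterministic $t_0$,*
$$N_t(s)\le CG_t(s)\ \ (s\le s_0),\qquad N_t(\Phi_t)\le C\delta_t\max(R_t^\nu,R_t^2), \tag{15}$$
$$\mathbb E_tV_{t+1}\le(1-b\delta_t/2)V_t+C\delta_t. \tag{16}$$
*If $\sigma_\infty=\infty$ almost surely, then $\limsup_{h\to\infty}\mathbb EV_{T(h)}<\infty$.*

*Proof.* Fix $\epsilon\in(0,1)$. If $\varphi_t\ge\epsilon$, then $G_t(\varphi_t)\ge c_*\epsilon^2$ by (4). For large $t$ this gives
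$$\varphi_{t+1}\le\max\{2\epsilon,(1-c_*\epsilon^2/2)\varphi_t\}.$$
Also $\varphi_t,\Phi_t\le\Phi_0\prod_{j<t}\bar B_j$. Hence $\varphi_t\to0$ uniformly.

Integrating $e_t\ge\nu$ gives $G_t(\rho s)\le\rho^\nu G_t(s)$ for $\rho\le1$ and $s\le s_0$. In particular $\delta_t\to0$ uniformly. For $z\ge1$ and $s\le s_0$,
$$\mathbb P_t(s^2U_t>z)\le2G_t(s/\sqrt z)\le2z^{-\nu/2}G_t(s).$$
Now $(1+z)^b-1$ is at most $2z/(1+z)$ for $z\le1$ and at most $z^b$ for $z\ge1$. Integrating the tail bound proves the first inequality in (15), for every $t$.

Concavity gives $N_t(\rho s)\le\rho^2N_t(s)$ for $\rho\ge1$. The second inequality in (15) follows by treating $R_t\le1$ and $R_t\ge1$ separately. Jensen's inequality gives $e^{b\delta_t}\le1+N_t(\varphi_t)$, so $\delta_t$ is bounded at early times as well. For each fixed $t$, $N_t(\Phi_t)$ is bounded, and (6) then shows by induction that $\mathbb EV_t<\infty$.

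For large $t$ we have $G_t(\varphi_t)\ge\delta_t/2$ and
$$\mathbb E_tR_{t+1}^q\le R_t^q\,(1+2q\delta_t-G_t(\Phi_t)).$$
Choose $\rho$ with $\rho^\nu=2(2q+1)$. Once $\rho\varphi_t\le s_0$, the condition $R_t\ge\rho$ implies $G_t(\Phi_t)\ge(2q+1)\delta_t$. Absorbing the case $R_t<\rho$ into the constant gives
$$\mathbb E_tR_{t+1}^q\le(1-\delta_t)R_t^q+C\delta_t. \tag{17}$$
By (15) and $b<\nu$,
$$\mathbb E_tR_{t+1}^{-b}=e^{-b\delta_t}R_t^{-b}(1+N_t(\Phi_t))\le(1-b\delta_t/2)R_t^{-b}+C\delta_t(1+R_t^2).$$
Adding the two inequalities proves (16), since $q>2$.

Finally, (16) makes $e^{b\sigma_t/2}V_t-C\sum_{t_0\le j<t}\delta_je^{b\sigma_{j+1}/2}$ a supermartingale for $t\ge t_0$. Up to time $T(h)$ the subtracted sum is at most $Ce^{bh/2}$, and $\sigma_{T(h)}\ge h-C$. Optional stopping and Fatou's lemma give the last claim. □

Let $\pi_a$ be the Beta$(1-a,a)$ law for $a<1$, and let $\pi_1$ be the unit mass at zero.

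**Lemma 2 (Law of one turn).** *Assume A($\alpha$). Let $\psi$ be continuous on $[0,1)$, with $\psi(x)=O((1-x)^{-b_0})$ for some $0\le b_0<a$. There are deterministic $\epsilon_t\to0$ such that, for large $t$,*
$$\Big|\mathbb E_t[X_t\psi(X_t)]-\delta_tR_t^\alpha\int\psi\,d\pi_a\Big|\le\epsilon_t\delta_t(1+R_t^3). \tag{18}$$

*Proof.* Define a probability law $\pi_{t,s}$ by $\int\psi\,d\pi_{t,s}=\mathbb E_t[S_t(s)\psi(S_t(s))]/G_t(s)$. From (3),
$$\frac{G_t(\rho s)}{G_t(s)}=\int\frac{\rho^2}{1+(\rho^2-1)x}\,\pi_{t,s}(dx). \tag{19}$$
The left side tends to $\rho^\alpha$ as $s\to0$, uniformly in time and sample point. Every weak limit point $\pi$ on $[0,1]$ therefore satisfies $\int(1+yx)^{-1}\pi(dx)=(1+y)^{a-1}$ for $|y|<1$. Expanding in $y$ shows that $\pi$ has the moments of $\pi_a$. By compactness, $\pi_{t,s}\Rightarrow\pi_a$ uniformly.

Apply Lemma 1 with $b_0<b<\nu/2<a$. Since $bx(1-x)^{-b}\le(1-x)^{-b}-1$, the first part of (15) bounds $\int(1-x)^{-b}d\pi_{t,s}$. This supplies uniform integrability, so $\int\psi\,d\pi_{t,s}\to\int\psi\,d\pi_a$ uniformly.

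Fix $M>1$. On $\{R_t\le M\}$, both $\Phi_t$ and $G_t(\Phi_t)/\delta_t-R_t^\alpha$ tend to zero uniformly, so the left side of (18) is $o(\delta_t)$. On $\{R_t>M\}$, (15) bounds it by $C\delta_tR_t^2\le C\delta_tR_t^3/M$. Let $M\to\infty$. □

We need two integrals against $\pi_a$. Differentiation verifies that
$$\int_{(y,1)}\frac{\pi_a(dx)}x=\frac{\sin\pi a}{\pi a}\Big(\frac{1-y}y\Big)^a,\qquad 0<y<1. \tag{20}$$
For $a<1$, integration by parts and the beta integral then give
$$\chi(q):=\int\frac{1-(1-x)^q}x\,\pi_a(dx)=\frac{\Gamma(q+a)}{\Gamma(q)\Gamma(1+a)},\qquad \chi'(0)=\int\frac{-\log(1-x)}x\,\pi_a(dx)=\frac1a. \tag{21}$$
For $a=1$ these formulas are immediate, with the integrands extended continuously to zero. Combining (6), (18), and (21) yields, for $q>0$ and with uniform error terms,
$$\mathbb E_tR_{t+1}^q-R_t^q=\delta_t\big(qR_t^q-\chi(q)R_t^{q+\alpha}\big)+o(\delta_t)(1+R_t^{q+3}), \tag{22}$$
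$$\mathbb E_t\log R_{t+1}-\log R_t=\delta_t(1-R_t^\alpha/a)+o(\delta_t)(1+R_t^3). \tag{23}$$

### A.3 Proof of Theorem 1(ii)

Equation (22) leads to a system of differential equations for the moments. We first show that a tight solution defined for all times is constant.

**Lemma 3 (Rigidity of the moment equations).** *Let $(W_h)_{h\in\mathbb R}$ be tight in $(0,\infty)$. Suppose that the moments $m_n(h)=\mathbb EW_h^n$ are finite and satisfy*
$$m_n'=n\alpha\,m_n-\chi(n\alpha)\,m_{n+1},\qquad n\ge1. \tag{24}$$
*Then $m_n(h)$ equals the right side of (9) for all $n$ and $h$.*

*Proof.* We begin with the remainder variable of Bertoin & Yor (2001). By the Lévy–Khintchine formula there is a variable $J>0$ whose transform $\mathcal M(z)=\mathbb EJ^z$ is given, for $\operatorname{Re}z>-1$, by
$$\log\mathcal M(z)=z\log\chi(\alpha)+\int_0^\infty\big(e^{-\alpha zx}-1-z(e^{-\alpha x}-1)\big)\frac{1-e^{-ax}}{(1-e^{-x})(e^{\alpha x}-1)}\frac{dx}x.$$
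The digamma integral gives $(\log\chi)'(q)=\int_0^\infty e^{-qx}\frac{1-e^{-ax}}{1-e^{-x}}dx$. Subtracting the values of $\log\mathcal M$ at $z$ and $z-1$ therefore shows that $\mathcal M(z)=\chi(\alpha z)\mathcal M(z-1)$ for $\operatorname{Re}z>0$. In particular, $\mathbb EJ^n=\chi(\alpha)\cdots\chi(n\alpha)$.

Mellin inversion gives
$$\mathbb Ee^{-yJ}=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\Gamma(z)\,\frac{\mathcal M(1-z)}{\chi(\alpha(1-z))}\,y^{-z}\,dz.$$
In the strip $1/2\le\operatorname{Re}z\le5/4$, the factor $\mathcal M(1-z)$ is bounded, and the integrand decays exponentially by Stirling's formula. Its only pole is at $z=1$, where $1/\chi(\alpha(1-z))\sim1/(2(1-z))$. Moving the contour gives $\mathbb Ee^{-yJ}=1/(2y)+O(y^{-5/4})$. Thus $k(y)=y\,\mathbb Ee^{-yJ}$ is bounded and tends to $1/2$ at infinity.

Now put $y=e^{\alpha h}/\alpha$ and $F_n(y)=e^{-n\alpha h}m_n(h)$. Equation (24) becomes $F_n'=-\chi(n\alpha)F_{n+1}$. Hence $F_1$ is completely monotone, and therefore analytic on $(0,\infty)$.

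Fix $h_0$ with corresponding value $y_0$, and take $Z=e^{-\alpha h_0}W_{h_0}$ independent of $J$. Then $F_1^{(n)}(y_0)=(-1)^n\mathbb E[Z(JZ)^n]$. The Taylor series converges absolutely near $y_0$, so Fubini's theorem gives
$$F_1(y)=\mathbb E\big[Ze^{-(y-y_0)JZ}\big]$$
there. By analyticity this holds for all $y>y_0$. Consequently
$$m_1(h)=\frac{\alpha y}{y-y_0}\,\mathbb E\,k\big((y-y_0)Z\big).$$
Let $h_0\to-\infty$. Then $y_0\to0$, and tightness gives $Z\to\infty$ in probability. Thus $m_1\equiv\alpha/2=a$. By induction in (24), every $m_n$ is constant and $m_{n+1}=n\alpha\,m_n/\chi(n\alpha)$. This is (9). □

**Convergence on the noise clock.** Put $M_q(h)=\mathbb ER_{T(h)}^q$, which is bounded for large $h$ by Lemma 1. Sum (22) from $T(h)$ to $T(h')-1$ and take expectations. Optional stopping applies because $R_j\le e^{\sigma_j}\le e^{h'}$ for $j\le T(h')$.

The sum of $\delta_jR_j^q$ over this range differs from $\int_h^{h'}R_{T(x)}^q\,dx$ by at most $\delta_{T(h)}R_{T(h)}^q+\delta_{T(h')}R_{T(h')}^q$. The mean of this error tends to zero. Hence, uniformly for bounded $h'-h\ge0$,
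$$M_q(h')-M_q(h)=\int_h^{h'}\big(qM_q(x)-\chi(q)M_{q+\alpha}(x)\big)\,dx+o(1)\qquad(h\to\infty).$$

Take any $h_i\to\infty$. By the Arzelà–Ascoli theorem and a diagonal argument, along a subsequence all the functions $M_{n\alpha}(h_i+\cdot)$ converge locally uniformly on $\mathbb R$. Their limits $m_n$ solve (24). For each $h$, they are the moments of a weak limit $W_h$ of $R_{T(h_i+h)}^\alpha$. The positive and negative moment bounds of Lemma 1 make the family $(W_h)$ tight in $(0,\infty)$.

Lemma 3 now shows that $M_{n\alpha}(h)$ converges to the right side of (9). These numbers are at most $C^nn!$, so they determine a law. This proves existence and uniqueness of $\mathcal R_\alpha$, and convergence to it. Lemma 1 gives convergence of the remaining positive moments.

**Convergence at fixed times.** The additional hypothesis says that $\sigma_t-h_t\to0$ almost surely for some deterministic $h_t$. The sequence $R_te^{-\sigma_t}$ is nonincreasing. For each $\epsilon>0$ we therefore have, eventually,
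$$e^{-2\epsilon}R_{T(h_t+\epsilon)}\le R_t\le e^{2\epsilon}R_{T(h_t-\epsilon)}.$$
Let $t\to\infty$ and then $\epsilon\to0$. □

### A.4 Proof of Theorem 1(iii)

The series $\sum\delta_t(1+\sigma_{t+1})^{-1-\epsilon}$ converges. By (16) and the Robbins–Siegmund theorem, $V_t(1+\sigma_t)^{-1-\epsilon}$ converges. Since $q$ can be arbitrarily large and $b$ arbitrarily close to $a$, the bounds in (10) follow.

Work on $\{\sigma_\infty=\infty\}$. Suppose that $\mathbb E_t\xi_t^2\le C\delta_t(1+R_t^m)$ for some $m$. The upper bound in (10) gives $\sum\sigma_{t+1}^{-2}\mathbb E_t\xi_t^2<\infty$. Martingale convergence and Kronecker's lemma then imply
$$\sum_{j<t}(\xi_j-\mathbb E_j\xi_j)=o(\sigma_t). \tag{25}$$
By Lemma 2, this applies to the increments of $\log R_t$ and to $X_t\psi(X_t)$ for $\psi\in C[0,1]$. It also applies to the increments of $R_t^q$, which are bounded by $CR_t^q(\delta_t+X_t)$.

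Let $A_t(q)=\sigma_t^{-1}\sum_{j<t}\delta_jR_j^q$. Summing (17) and using (25) shows that each $A_t(q)$ is bounded. Both $R_t^q$ and $\log R_t$ are $o(\sigma_t)$ by (10). Summing (23) and (22) therefore gives
$$A_t(\alpha)\to a,\qquad qA_t(q)-\chi(q)A_t(q+\alpha)\to0.$$
So $A_t(n\alpha)$ tends to (9) for every $n$, which proves convergence of the empirical law.

Finally, (18) and (25) give $\sigma_t^{-1}\sum_{j<t}X_j\psi(X_j)\to a\int\psi\,d\pi_a$. Approximate $x^{-1}\mathbf 1\{x>\sin^2\vartheta\}$ from above and below by continuous functions, and apply (20). This proves the counting law for rational $\vartheta$, and monotonicity extends it to all $\vartheta$. □

### A.5 Proof of Theorem 1(iv)

The following lemma uses the repeated-crossing idea of Hoffmann-Jørgensen (1974).

**Lemma 4 (Block fluctuations).** *Let $d_t\ge0$ be $\mathcal F_t$-measurable, and let $\xi_t\in[-2,2]$ be $\mathcal F_{t+1}$-measurable. Put $A_t=\sum_{j<t}d_j$ and $I_k=\{t:k\le A_t<k+1\}$. Consider the event where $d_t\to0$, $A_t\to\infty$, $\xi_t\to0$, and $\mathbb E_t\xi_t^2=O(d_tA_t^{-\kappa})$ for some $\kappa>0$. Almost surely on this event,*
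$$\max_{n\in I_k}\Big|\sum_{t\in I_k,\,t\le n}(\xi_t-\mathbb E_t\xi_t)\Big|\longrightarrow0. \tag{26}$$

*Proof.* Fix rational $\kappa,\epsilon>0$ and an integer $m>2/\kappa$. Put $\xi_t'=\xi_t\mathbf 1\{|\xi_t|\le\epsilon\}$. Sum $\xi_t'-\mathbb E_t\xi_t'$ over $I_k$, stopping just before the running sum of $\mathbb E_t\xi_t^2$ in the block exceeds $k^{-\kappa/2}$.

This martingale has jumps of size at most $2\epsilon$. To leave $[-3m\epsilon,3m\epsilon]$, it must complete $m$ successive displacements of size at least $\epsilon$. By Kolmogorov's inequality, each has conditional probability at most $\epsilon^{-2}k^{-\kappa/2}$. The probability of leaving is therefore summable in $k$, and this happens only finitely often.

On the stated event, the stopping is inactive for large $k$, and $\xi_t'=\xi_t$ eventually. Lévy's lemma gives $\sum\mathbb E_t|\xi_t-\xi_t'|<\infty$. The upper limit in (26) is thus at most $3m\epsilon$. Let $\epsilon\to0$. □

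Put $z_t=\varphi_t^2U_t$. By Lévy's lemma, (11) is almost surely equivalent to $z_t\to0$. If $R_t\to1$ and $\delta_t\to0$, then $R_{t+1}/R_t=e^{\delta_t}/(1+R_t^2z_t)$ forces $z_t\to0$. This proves necessity.

For the converse, put $D_t=e^{2\sigma_t}$. Squaring the reciprocal of (6) and summing gives
$$D_tR_t^{-2}=1+\sum_{j<t}D_j\big(2z_j+z_j^2R_j^2\big). \tag{27}$$
Let $\xi_j=S_j(\varphi_j)$ and $d_j=\delta_j$. Relation (26) holds by martingale convergence under the first variance condition, and by Lemma 4 under the second.

Abel summation bounds the partial sums of $D_j(\xi_j-\mathbb E_j\xi_j)$ within $I_k$ by $o(e^{2k})$. Hence $\sum_{j<t}D_j(\xi_j-\mathbb E_j\xi_j)=o(D_t)$. Moreover, $2D_j\mathbb E_j\xi_j=(1+o(1))(D_{j+1}-D_j)$ and $z_j=(1+o(1))\xi_j$. Thus $\sum_{j<t}2D_jz_j\sim D_t$.

Equation (27) first gives $\limsup R_t\le1$. It follows that $z_j^2R_j^2=o(z_j)$, and (27) then gives $R_t\to1$. □

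## B NOISE MODELS AND STANDARD SCHEDULES

### B.1 Verification of Assumption A($\alpha$)

Under uniform integrability, $s^{-2}G_t(s)-\mathbb E_tU_t\to0$ and $s^{-2}\mathbb E_t[S_t(s)^2]\to0$ uniformly as $s\to0$. If the means are bounded away from zero, (7) gives $e_t(s)\to2$.

Under (8), write
$$G_t(s)=\int_0^\infty\frac{\mathbb P_t(s^2U_t>z)}{(1+z)^2}\,dz,\qquad \mathbb E_t[S_t(s)^2]=\int_0^\infty\frac{2z\,\mathbb P_t(s^2U_t>z)}{(1+z)^3}\,dz.$$
For fixed large $M$, the range $z\le Ms^2$ contributes $O(s^2)=o(s^\alpha L(1/s))$. On the remaining range, Potter's bounds justify dominated convergence (Bingham et al., 1987, Theorem 1.5.6). Evaluating the beta integrals gives, uniformly,
$$G_t(s)\sim c_t\frac{\pi a}{\sin\pi a}\,s^\alpha L(1/s),\qquad \mathbb E_t[S_t(s)^2]\sim(1-a)\,G_t(s).$$
Hence $e_t(s)\to\alpha$. In both cases, monotonicity of $G_t$ gives the lower bound on $G_t(1)$.

### B.2 Proof of Corollary 1

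Put $v_t=\mu_t$ in part (i), and $v_t=c_t\pi a/\sin\pi a$ in part (ii). By Appendix B.1, $s^{-\alpha}G_t(s)-v_t\to0$ uniformly as $s\to0$. Along almost every path, $v_t$ eventually lies between two positive constants.

Theorem 1(i) shows that $\sigma_\infty<\infty$ exactly when $\sum Q_t^\alpha<\infty$. This settles the case $\beta>1/\alpha$. In the other cases, the first paragraph of the proof of Lemma 1 applies pathwise and gives $\varphi_t\to0$. Thus $\delta_t\sim v_t\varphi_t^\alpha\to0$, and
$$\Big(\frac{Q_{t+1}}{\varphi_{t+1}}\Big)^\alpha-\Big(\frac{Q_t}{\varphi_t}\Big)^\alpha=\Big(\frac{Q_t}{\varphi_t}\Big)^\alpha(e^{\alpha\delta_t}-1)\sim\alpha v_tQ_t^\alpha.$$
Summation yields
$$\varphi_t^\alpha\sim\frac{Q_t^\alpha}{\alpha\sum_{j<t}v_jQ_j^\alpha}.$$

We also have $Q_t^\alpha/(\alpha\sum_{j<t}Q_j^\alpha)\sim\omega_t$. Under (P) this is an integral comparison. Under (E) it holds because the increments of $t^\gamma Q_t^\alpha$ are asymptotic to $\alpha KQ_t^\alpha$. Part (ii) now follows from Theorem 1(ii).

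In part (i), $\varphi_t^2=O(t^{-\gamma})$. Condition (11) follows from $\sum_t\mathbb P(\bar U>\epsilon t^\gamma)<\infty$ for every $\epsilon>0$. It remains to check one of the variance conditions in Theorem 1(iv).

- Under (P), the first holds because $\sum_{t\ge1}\mathbb E\min(1,\bar U^2/t^2)\le C\,\mathbb E\bar U$.
- Under (E), take $p=\min(2,1/\gamma)>1$. Then $\mathbb E_t[S_t(\varphi_t)^2]\le\varphi_t^{2p}\,\mathbb E\bar U^p=O(\delta_tt^{-\gamma(p-1)})$. Since $\sigma_t=O(t)$, the second holds.

This proves (13). The last claim of part (i) concerns only (E). There $\varphi_t^2\asymp t^{-\gamma}$, so the necessary condition (11) fails when $\mathbb EU^{1/\gamma}=\infty$. □

## C NECESSITY OF THE NOISE CONDITIONS

For i.i.d. energies we drop the time index from $G_t$, $e_t$, and $\pi_{t,s}$. The sequences $\varphi_t$ and $\sigma_t$ are deterministic. We have $\sigma_\infty=\infty$, because $G(Q_t)\ge G(1)\min(1,Q_t^2)$.

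### C.1 Proof of Theorem 2(i)

Put $\Psi(x)=\mathbb E[1-e^{-xU}]$. By Karamata's Tauberian theorem, the tail condition in the statement is equivalent to regular variation of $\Psi$ at zero with index $a\in(0,1]$ (Bingham et al., 1987, Corollary 8.1.7).

Assume this condition. We have $G(s)=\mathbb E\Psi(s^2E)$ for a standard exponential variable $E$, and $\Psi(s^2E)\le(1+E)\Psi(s^2)$. Dominated convergence shows that $G$ is regularly varying with index $\alpha$. The argument following (19) gives $\pi_s\Rightarrow\pi_a$, so $e(s)=2\int(1-x)\,d\pi_s\to\alpha$. Theorem 1(ii) yields $\Phi_t/\varphi_t\Rightarrow\mathcal R_\alpha$. By convergence of types, any other limit in $(0,\infty)$ is a constant multiple of this one.

Conversely, suppose that $\Phi_t/d_t\Rightarrow R\in(0,\infty)$. We prove in four steps that $\Psi$ is regularly varying with positive index.

**Step 1: the noise acts on the time scale $t$.** The variable $Y_t=Q_t/\Phi_t$ satisfies $Y_{t+1}=Y_t+Q_t^2U_t/Y_t$. Hence $\Phi_t^{-2}\ge2\sum_{t/2\le j<t}(Q_j/Q_t)^2U_j$, which tends to infinity in probability. Thus $d_t\to0$ and $\Phi_{t+1}/\Phi_t\to1$ in probability. Convergence of types gives $d_{t+1}/d_t\to1$.

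For $t\le t'$, put
$$y=\frac{d_t}{\Phi_t},\qquad y'=\frac{d_tQ_{t'}}{Q_t\Phi_{t'}},\qquad \Xi=d_t^2\sum_{t\le j<t'}(Q_j/Q_t)^2U_j.$$
The variables $y$ and $\Xi$ are independent, and the recurrence for $Y_t$ implies
$$\max(y,\sqrt{2\Xi})\le y'\le y+\Xi/y. \tag{28}$$

Let $H_t=tG(d_t)$. Suppose that $H_t\to0$ along a subsequence, and choose any $t'\in[t,2t]$. Then $\sum_{t\le j<2t}S_j(d_t)\to0$ in mean, so $\Xi\to0$ in probability. By (28) and convergence of types, $d_{t'}/d_t\sim Q_{t'}/Q_t$. By (4),
$$H_{t'}/H_t\ge(1-o(1))\,(t'/t)^{1-2\max(\beta,0)}.$$
The exponent is positive. There are therefore $H_*,c'>0$ such that, for large $t$, the inequality $H_t\le H_*$ implies
$$\min_{t\le t'\le2t}H_{t'}\ge H_t/2,\qquad H_{2t}\ge(1+c')H_t.$$

It follows that $H_t>H_*$ infinitely often. Since $H_{t+1}/H_t\to1$, every late excursion below $H_*$ starts above $H_*/2$. Applying the last display at successive doublings keeps the excursion above $H_*/4$. Hence
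$$\liminf_t\,tG(d_t)>0. \tag{29}$$

**Step 2: a lower bound on the index.** We claim that $\liminf_{s\to0}e(s)>0$. The ratio $e(\rho s)/e(s)$ lies in $[\rho^{-4},\rho^4]$ for $\rho\ge1$, and $d_{t+1}/d_t\to1$. If the claim fails, then $e(d_t)\to0$ along a subsequence. Along it, $\pi_{d_t}$ converges to the unit mass at one.

Let $N=\lceil1/G(d_t)\rceil$, which is $O(t)$ by (29). For every $M>0$,
$$N\,\mathbb E[d_t^2U;\,d_t^2U\le M]\to0,\qquad N\,\mathbb P(d_t^2U>M)\to1.$$
With $t'=t+N$, the ratios $Q_j/Q_t$ in $\Xi$ stay between positive constants. So $\Xi$ converges in law on $[0,\infty]$, with mass $1/e$ at zero and the rest at infinity.

By (28), the limit law of $y'$ charges both $(0,\infty)$ and $\{\infty\}$. This is impossible, because $y'$ is a deterministic multiple of $d_{t'}/\Phi_{t'}$, which is tight in $(0,\infty)$. The claim follows.

Lemma 1 now applies. It shows that $d_t\asymp\varphi_t$ and that all positive moments of $\Phi_t/d_t$ converge to those of $R$. After rescaling $R$, we may take $d_t=\mathbb E\Phi_t$. Relation (29) remains valid.

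**Step 3: comparison of moments.** For integers $q\ge1$, define
$$G^{(q)}(s)=\mathbb E[1-(1+s^2U)^{-q}],\qquad K_q(s)=\frac{\mathbb E[R^qG^{(q)}(sR)]}{\mathbb ER^q}.$$
Both are increasing and concave in $s^2$ and vanish at zero, so they obey (4). Since $G\le G^{(q)}\le qG$, we have $K_q\asymp G$.

The functions $r\mapsto G^{(q)}(sr)/G(s)$ are locally equicontinuous on $(0,\infty)$ and bounded by $q(1+r^2)$. Thus (1), weak convergence, and the moment bounds give
$$\log\mathbb E\Phi_{t+1}^q-\log\mathbb E\Phi_t^q=q\log B_t-K_q(d_t)+o(G(d_t)). \tag{30}$$

Consider the window $t\le j\le t+\epsilon/G(d_t)$ for small $\epsilon$. By (29), $Q_j/Q_t=1+O(\epsilon)+o(1)$ in this window. Since $d_j/Q_j$ is nonincreasing, $G(d_j)\le CG(d_t)$. Equation (30) with $q=1$ then gives $d_j/d_t=1+O(\epsilon)+o(1)$.

The sequence $\log(\mathbb E\Phi_j^q/d_j^q)$ converges, so its change across the window tends to zero. By (30), this change equals
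$$\epsilon\,\frac{qK_1(d_t)-K_q(d_t)}{G(d_t)}+O(\epsilon^2)+o(1).$$
Let $t\to\infty$ and then $\epsilon\to0$. Using $d_{t+1}/d_t\to1$ to pass from $d_t$ to all small $s$, we obtain
$$K_q(s)\sim qK_1(s)\qquad(s\to0). \tag{31}$$

**Step 4: recovery of the Laplace transform.** Let $\mathbb E^{(q)}$ denote expectation under the law of $R$ tilted by $R^q$. Put
$$W=R^2/\mathbb E^{(q)}R^2,\qquad Z=G^{(q)}(sR)/K_q(s).$$
Both have mean one. As functions of $R$, $Z$ is increasing and $Z/W$ is nonincreasing. So $W-Z$ changes sign at most once, from negative to positive, and $(W-Z)(Z-z_0)\ge0$ for a suitable constant $z_0$. Taking expectations and using $G^{(q)}\le G^{(q+2)}$ gives
$$\mathbb E^{(q)}Z^2\le\mathbb E^{(q)}[WZ]\le\frac{K_{q+2}(s)}{K_q(s)}\longrightarrow1+\frac2q.$$

Let $r_q$ be the smallest median of the tilted law of $R$. It is positive and nondecreasing in $q$. The value of $Z$ at $r_q$ is a median of $Z$, and a median lies within one standard deviation of the mean. With (31), this gives
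$$\limsup_{s\to0}\Big|\frac{G^{(q)}(sr_q)}{qK_1(s)}-1\Big|\le\sqrt{2/q}.$$

Next, $G^{(q)}(s)=\mathbb E\Psi(qs^2E_q)$, where $E_q$ is a gamma variable with mean one and variance $1/q$. Concavity gives $|\Psi(\rho x)/\Psi(x)-1|\le|\rho-1|$. Hence $|G^{(q)}(s)/\Psi(qs^2)-1|\le q^{-1/2}$. With $x_q=qr_q^2\uparrow\infty$ and an absolute constant $C$, for large $q$,
$$\limsup_{s\to0}\Big|\frac{\Psi(x_qs^2)}{qK_1(s)}-1\Big|\le Cq^{-1/2}. \tag{32}$$

We finish with the usual sandwich argument for monotone functions. Fix $\rho>1$. For large $q$, choose $p\ge q$ with $x_p\le\rho x_q<x_{p+1}$. Applying (32) at $q$, $p$, and $p+1$ shows that every limit point of $\Psi(\rho x)/\Psi(x)$ as $x\to0$ equals $(p/q)(1+O(q^{-1/2}))$.

These limit points lie in $[1,\rho]$, and $q$ is arbitrary, so they coincide. Hence $\Psi$ is regularly varying with an index $a\in[0,1]$. Then $G$ is regularly varying with index $2a$, and Step 2 forces $a>0$. □

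### C.2 Proof of Theorem 2(ii)

Sufficiency is Corollary 1(i). For necessity, Step 1 gives $d_{t+1}/d_t\to1$ and (29). Almost-sure convergence of $\Phi_t/d_t$ and (1) then imply $d_t^2U_t\to0$. By the second Borel–Cantelli lemma, $\sum\mathbb P(U>d_t^{-2})<\infty$.

Let $m(x)=\mathbb E\min(U,x)$. The function $x/m(x)$ is nondecreasing, and at $x=d_t^{-2}$ it is at most $1/G(d_t)\le Ct$. Therefore $\sum\mathbb P(U/m(U)>Ct)<\infty$, where the ratio is taken to be zero at $U=0$. So $U/m(U)$ is integrable.

For every $x>0$ we have $\min(U,x)/m(x)\le U/m(U)$. If $\mathbb EU=\infty$, the left side tends to zero as $x\to\infty$, although its mean is one. This contradicts dominated convergence. □

## D ALMOST-SURE STATIONARITY

Put $\xi_t=u_{t+1}-u_t$, $x_t=\Phi_t\sqrt{U_t}$, and $r_t=\mathbb E_t\min(x_t^2,x_t)$. From (2),
$$\|\xi_t+\Phi_t\bar g_t\|=\sqrt{1+x_t^2}-1,\qquad \|\xi_t\|^2=2-\frac2{\sqrt{1+x_t^2}}.$$
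Consequently
$$\|\mathbb E_t\xi_t+\Phi_tg_t\|\le r_t,\qquad \mathbb E_t\|\xi_t\|^2\le2r_t. \tag{33}$$
Extend $f$ to a compactly supported $C^2$ function that is constant along rays near the sphere. Taylor's formula gives
$$\mathbb E_tf(u_{t+1})\le f(u_t)-\Phi_t\|g_t\|^2+Cr_t. \tag{34}$$

### D.1 Proof of Theorem 3(i)

We first show that $g_t\to0$ almost surely on $\{\sum r_t<\infty,\ \sum\Phi_t=\infty\}$. We use the classical excursion argument, as does Anonymous (2026).

By (34) and the Robbins–Siegmund theorem, $\sum\Phi_t\|g_t\|^2<\infty$, so $\liminf\|g_t\|=0$. By (33), the series $\sum(\xi_t+\Phi_tg_t)$ converges. Suppose that $\|g_s\|\ge2\epsilon$ for arbitrarily large $s$, and let $t>s$ be the first later index with $\|g_t\|\le\epsilon$. Then
$$\|u_t-u_s\|\le\frac1\epsilon\sum_{j\ge s}\Phi_j\|g_j\|^2+\Big\|\sum_{s\le j<t}(\xi_j+\Phi_jg_j)\Big\|\longrightarrow0.$$
This contradicts the uniform continuity of $\operatorname{grad}f$.

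On the event in part (i), $\Phi_t\le\Phi_0Q_t$ gives $\sum r_t<\infty$. The inequality $x^2/(1+x^2)\le\min(x^2,x)$ gives $\sum G_t(Q_t)<\infty$. Theorem 1(i) then yields $\Phi_t\asymp Q_t$, and hence $\sum\Phi_t=\infty$. □

### D.2 Proof of Theorem 3(ii)

Suppose that $\sum G_t(Q_t)<\infty$. Then $\sum\delta_t<\infty$, $R_t\le e^{\sigma_\infty}$, and $\sum\Phi_t=\infty$. We can write $\min(x_t^2,x_t)=X_t\psi(X_t)$ with $\psi$ continuous on $[0,1)$ and $\psi(x)=O((1-x)^{-1/2})$. Since $a>1/2$, Lemma 2 gives $r_t=O(\delta_t)$. Appendix D.1 shows that $g_t\to0$.

Suppose instead that $\sum G_t(Q_t)=\infty$. The limit in the counting law (10) is strictly decreasing in $\vartheta$. So every angle in $(0,\pi/2)$ is a limit point of $\theta_t$. If $g_t\to0$, compactness makes each such limit point the angle between two critical points. There are only countably many of these angles, a contradiction. □

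### D.3 Proof of Theorem 3(iii)

Corollary 1(i) and its proof give, almost surely,
$$\sum\Phi_t=\infty,\qquad \Phi_t=O(t^{-\gamma/2}),\qquad \xi_t\to0,\qquad r_t\le\Phi_t^2\,\mathbb E\bar U.$$
Apply Lemma 4 to each coordinate of $\xi_t$, with $d_t=\Phi_t$ and $\kappa=\gamma/2$. Together with (33), it shows that the sums of $\xi_t+\Phi_tg_t$ over late windows of bounded $\Phi$-length tend uniformly to zero.

We now use two pathwise results of Benaïm (1999). For a bounded sequence with vanishing, nonsummable steps and this window property, the limit set is internally chain transitive for the mean flow (Proposition 4.1 and Theorem 5.7). If a Lyapunov function decreases strictly outside a compact invariant set and its values on that set have empty interior, the set contains every internally chain transitive set (Proposition 6.4).

Here the flow is that of $-\operatorname{grad}f$ on the sphere, the Lyapunov function is $f$, and the invariant set is the critical set. Every limit point of $u_t$ is therefore critical, and $g_t\to0$. □
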